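# The Worst-Case Complexity of Sum Power Iterative Waterfilling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many iterations sum power iterative waterfilling needs to come within $\epsilon$ of the sum capacity of a $K$-user MIMO broadcast channel. Yang and Pesavento observed numerically that, with the exact line search, this number does not grow with $K$. For any fixed number $M\ge2$ of base station antennas, we prove that its worst case over all channels, power budgets and initial points is $\Theta(\min\{K/\epsilon,\epsilon^{-3}\}+\log\log K)$. We then show that the exact line search is polynomially suboptimal. If the stepsize is kept above a threshold proportional to $\epsilon$, the term $\epsilon^{-3}$ improves to $\epsilon^{-2}$, although the sum rate may now decrease in some iterations. No stepsize rule of finite precision has a better exponent uniformly in $K$, even if its stepsizes are chosen with hindsight. We also disprove a conjecture of Bredies, Chenchene and Hosseini on the rate of a related hybrid method.

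**Index Terms.** Exact line search, iteration complexity, iterative waterfilling, lower bounds, MIMO broadcast channel, successive convex approximation.

## I. Introduction

In this paper, we study the iterative solution of the problem

$$
\begin{aligned}
\underset{\mathbf Q=(\mathbf Q_k)_{k=1}^K}{\text{maximize}}\quad& f(\mathbf Q)\triangleq\log\Bigl|\mathbf I+\sum_{k=1}^K\mathbf H_k\mathbf Q_k\mathbf H_k^H\Bigr|\\
\text{subject to}\quad&\mathbf Q_k\succeq\mathbf 0,\quad \sum_{k=1}^K\operatorname{tr}\mathbf Q_k\le P,
\end{aligned}\tag{1}
$$

where $\mathbf H_k\in\mathbb C^{M\times n_k}$ and $M\ge2$. Its optimal value is the sum capacity of a broadcast channel (BC) with $M$ base station antennas and $K$ users [2].

The classical method for (1) is the sum power iterative waterfilling of Jindal et al. [3], [4]. All users waterfill against the current interference with a common water level, and the iterate moves a fraction $1/K$ of the way to the result. This is slow when $K$ is large [5]. Faster updates have been proposed for (1) and related problems [6], [7].

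Yang and Pesavento [1, Sec. IV-A] treat the method within their successive pseudo-convex approximation framework. Their theory does not require a strongly convex approximate function, so it covers the unregularized waterfilling step combined with a line search. In their experiments with 20 and 100 users, the exact line search removes the slowdown, and they conclude that the algorithm is scalable. Their convergence theorem gives no rate.

This raises two questions. Firstly, is the algorithm scalable on every channel? Secondly, is the line search the right way to make it so?

Existing rates do not answer them. The bounds for sequential waterfilling [8] and block coordinate descent [9] need a separate constraint for each user, and they depend on $K$. The conditional gradient method has complexity essentially $O(M^2/\epsilon)$ on log-determinant problems [10], [11], but it uses a different direction. Hybrids of conditional gradient and proximal steps [12], [13] are closer in spirit. For a fixed quadratic approximation with a singular Hessian, Bredies et al. [13] prove the rate $o(t^{-1/3})$ and conjecture $o(t^{-1})$. The waterfilling approximation is not quadratic, and its curvature varies with the iterate and the channels.

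Our contributions are the following, stated for fixed $M$ and uniformly over the channels, $P$ and $(n_k)$.

1) With the exact line search, the worst-case number of iterations is
$$\Theta\bigl(\min\{K/\epsilon,\ \epsilon^{-3}\}+\log\log K\bigr).\tag{2}$$
It grows linearly in $K$ until $K\approx\epsilon^{-2}$ and then essentially saturates. The last term disappears when the initial gap is bounded.

2) A line search over $[\tau,1]$, with $\tau$ proportional to $\epsilon$, replaces $\epsilon^{-3}$ by $\epsilon^{-2}$. From a bounded initial gap, the constant stepsize $\tau$ also needs only $O(\epsilon^{-2})$ iterations. Scalability therefore does not require a line search.

3) Uniformly in $K$, the exponent 2 is optimal among all rules whose stepsizes lie in a prescribed finite set. The successive line search, like the exact one, has exponent 3.

Sec. II fixes the terminology, and Sec. III states the algorithm and the main results. Sec. IV describes the hard channels and treats the conjecture of [13]. Sec. V concludes, and the appendices contain the proofs.

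*Notation:* $|\mathbf X|$ is the determinant, $\|\mathbf X\|$ is the Frobenius norm, and $[x]^+=\max\{x,0\}$. Logarithms are natural. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## II. Preliminaries on Iterative Waterfilling and Stepsize Rules

**Waterfilling update.** Given a feasible $\mathbf Q$, let $\mathbb B\mathbf Q$ be any maximizer of the approximate function $\sum_{k=1}^Kf(\mathbf Q_k',\mathbf Q_{-k})$ over the feasible points $\mathbf Q'$ of (1). The iteration is
$$\mathbf Q^{t+1}=\mathbf Q^t+\gamma^t(\mathbb B\mathbf Q^t-\mathbf Q^t),\qquad\gamma^t\in[0,1].\tag{3}$$
We write
$$\mathbf Q(\gamma)\triangleq\mathbf Q+\gamma(\mathbb B\mathbf Q-\mathbf Q),\qquad\phi(\gamma)\triangleq f(\mathbf Q(\gamma))-f(\mathbf Q),\qquad r\triangleq\phi'(0).$$
The function $\phi$ is concave.

**Exact line search.** The stepsize is a maximizer $\gamma_{\rm e}$ of $\phi$ on $[0,1]$.

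**Successive line search.** For fixed $\alpha,\beta\in(0,1)$, the stepsize is the largest $\gamma\in\{1,\beta,\beta^2,\dots\}$ with $\phi(\gamma)\ge\alpha\gamma r$.

**Iteration complexity.** Fix a solution $\mathbf Q^\star$ of (1). The gap at $\mathbf Q$ is $E\triangleq f(\mathbf Q^\star)-f(\mathbf Q)$, and $E^t$ is the gap at $\mathbf Q^t$. We study
$$T_\epsilon\triangleq\min\{t:E^t\le\epsilon\}.$$

## III. The Proposed Safeguarded Line Search and Its Complexity

A line search measures progress by the sum rate alone. Our analysis uses a second measure as well. Let $\mathbf S(\mathbf Q)\triangleq\mathbf I+\sum_k\mathbf H_k\mathbf Q_k\mathbf H_k^H$ and $\mathbf S_\star\triangleq\mathbf S(\mathbf Q^\star)$, and define
$$R(\mathbf Q)\triangleq\frac12\sum_{k=1}^K\bigl\|\mathbf S_\star^{-1/2}\mathbf H_k(\mathbf Q_k-\mathbf Q_k^\star)\mathbf H_k^H\mathbf S_\star^{-1/2}\bigr\|^2 .$$

**Proposition 1** (Progress in one iteration). *Let $\mathbf Q$ be feasible and $\bar E\triangleq\min\{E,1\}$.*

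*(i) $r\ge\bar E^2/(8M)$ and $\phi(1/K)\ge\bar E^2/(8MK)$.*

*(ii) $\phi(\gamma)\ge\gamma\rho-\gamma^2(M+\rho)^2$ for $0\le\gamma\le1/2$ and $0\le\rho\le r$.*

*(iii) If $E\le1/6$, then $r\le M$, $R(\mathbf Q)\le3M$, and*
$$R(\mathbf Q(\gamma))-R(\mathbf Q)\le\gamma\,(200Mr-E/2),\qquad0\le\gamma\le1,\tag{4}$$
$$\phi(\gamma)\ge\gamma r/4,\qquad0\le\gamma\le\gamma_{\rm e}.\tag{5}$$

*Proof:* See Appendix A. ∎

When $r$ is of order $E^2$, the exact line search may return a stepsize of order $E^2$. By (4), however, $R$ then decreases at a rate of order $E$ along the whole segment. A longer step can thus approach the solution even while it lowers the sum rate. This motivates Algorithm 1.

> **Algorithm 1:** Iterative waterfilling with safeguarded line search
>
> **Data:** a feasible $\mathbf Q^0$, an accuracy $\epsilon\in(0,1]$, and $\tau\triangleq\epsilon/(25M)^3$.
>
> For $t=0,1,\dots$:
>
> **S1:** Obtain $\mathbb B\mathbf Q^t$ by waterfilling.
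>
> **S2:** Set $\gamma^t=\max\{\tau,\gamma_{\rm e}^t\}$.
>
> **S3:** Apply (3), and record the iterate with the highest sum rate so far.

**Theorem 2** (Upper bounds). *Let $\epsilon\in(0,1]$.*

*(i) With the exact line search,*
$$T_\epsilon=O\bigl(\min\{MK(E^0+\epsilon^{-1}),\ M^4(E^0+\epsilon^{-3})\}\bigr).$$
*The second bound also holds for the successive line search, with a constant depending on $\alpha$ and $\beta$.*

*(ii) With any stepsizes satisfying $\tau\le\gamma^t\le\max\{\tau,\gamma_{\rm e}^t\}$,*
$$T_\epsilon=O\bigl(M^4(E^0\epsilon^{-1}+\epsilon^{-2})\bigr).$$
*Algorithm 1 also satisfies $T_\epsilon=O(MK(E^0+\epsilon^{-1}))$.*

*Proof:* See Appendix B. ∎

**On the stepsize.** Part (ii) covers the constant stepsize $\tau$. It also covers Algorithm 1 with its stepsize rounded down to a multiple of $\tau$. The threshold does not depend on $K$, $P$ or the channels, and S1 keeps its closed form.

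**On the proof.** We show that $R+800ME$ decreases. Sums of a gap and a squared distance are classical for gradient projection [14], and they are used with a fixed seminorm in [13]. The new ingredient is (4), which controls the varying waterfilling curvature with constants that depend only on $M$.

### A. Lower Bounds

**Theorem 3** (Lower bounds). *There is an absolute constant $c>0$ such that the following holds for $0<\epsilon\le1/120$. Each instance below has $M=2$ and single-antenna users, starts from the uniform power allocation, and has $E^0\le1$.*

*(i) For every $K\ge8$, there is an instance with at most $K$ users on which the exact line search has $T_\epsilon\ge c\min\{K/\epsilon,\epsilon^{-3}\}$.*

*(ii) For every closed, at most countable set $\Gamma\subset[0,1]$, there is an instance on which every sequence of stepsizes from $\Gamma$ has $T_\epsilon\ge c\,\epsilon^{-2}$.*

*(iii) For all $\alpha,\beta\in(0,1)$, there is an instance on which the successive line search has $T_\epsilon\ge c\,\alpha\,\epsilon^{-3}$.*

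*Proof:* See Appendix C. ∎

Appending zero rows to the channels extends the theorem to every $M\ge2$.

**On the set $\Gamma$.** The set may depend on $\epsilon$, and one instance defeats all sequences from it. Taking $\Gamma$ to be the floating-point numbers of a given format in $[0,1]$ covers every adaptive rule with outputs in that format. Every predetermined schedule is covered too, because only its first $\lceil c\epsilon^{-2}\rceil$ terms matter.

**On the approximate function.** The approximate function of [1], [3] retains the full dependence of $f$ on each block. Part (ii) shows that, uniformly in $K$, this is polynomially slower in the worst case than complete linearization [10], [11].

### B. Arbitrary Initial Points

The gap $E^0$ can be arbitrarily large. The next theorem determines the cost of reducing it.

**Theorem 4** (Initial phase).

*(i) Suppose that $\phi(\gamma^t)\ge\phi(1/2)$ in every iteration, as holds for the exact line search and for Algorithm 1. Then, from any feasible point, $E^t\le3M^2$ for all $t\ge1+(M+1)\log\log(2K+2)$.*

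*(ii) For every $K\ge625$, there is a $K$-user instance on which, from the uniform power allocation and with any stepsizes, $E^t>4$ for all $t\le\log_4\log_5K-1$.*

*Proof:* See Appendix D. ∎

A doubly logarithmic term also appears in Khachiyan's upper bound for the conditional gradient method [10].

For fixed $M$, $K\ge8$ and $\epsilon\le1/120$, Theorems 2–4 prove (2) for the worst case over instances with at most $K$ users. For Algorithm 1 they give $O(\min\{K/\epsilon,\epsilon^{-2}\}+\log\log K)$, with a constant depending on $M$.

## IV. Examples

### A. A Two-Antenna Broadcast Channel

One family of channels proves all of Theorem 3. Let $N\ge3$, $0<\delta\le1/30$, $|\xi|\le1/10$, $g\triangleq1+\delta$ and $P=2$. Put $\boldsymbol\Sigma=\operatorname{diag}(1+\xi,1-\xi)$ and $\mathbf H_k=\boldsymbol\Sigma^{-1/2}\mathbf a_k$. There are $2N+2$ users:

- $N$ weak users with $\mathbf a_k=(1,0)^T$;
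- $N$ weak users with $\mathbf a_k=(0,1)^T$;
- two strong users with $\mathbf a_k=\sqrt{g/2}\,(1,\pm1)^T$.

Suppose that each strong user has power $z$, and that weak group $i$ shares the power $x_i$ equally, where $x_1+x_2+2z=2$. Then $\boldsymbol\Sigma+\sum_kQ_k\mathbf a_k\mathbf a_k^T=\operatorname{diag}(s_1,s_2)$, with
$$s_{1,2}=m\pm v,\qquad m=2+\delta z,\qquad v=\xi+\tfrac12(x_1-x_2).$$
Thus $f=\log(m^2-v^2)$ up to a constant, $2\le m\le2.1$, and $|v|\le1.1$.

The approximate function is strictly concave and increasing in each power. Its maximizer has the same symmetric form:
$$\hat x_i=[x_i+N(\nu-s_i)]^+,\qquad\hat z=\Bigl[z+\nu-\frac{m^2-v^2}{gm}\Bigr]^+,\tag{6}$$
where the water level $\nu$ is fixed by $\hat x_1+\hat x_2+2\hat z=2$. The iteration therefore acts on $(z,v)$, starting from $(1/(N+1),\xi)$.

Comparison with the feasible point $z=1-|\xi|$, $v=0$ shows that
$$z\le\tfrac12\ \Longrightarrow\ E\ge2\log\frac{2+0.9\delta}{2+0.5\delta}>\frac\delta3.\tag{7}$$
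For every feasible allocation, $\boldsymbol\Sigma+\sum_kQ_k\mathbf a_k\mathbf a_k^T$ has trace at most $4+2\delta$. Hence
$$E^0\le\log\frac{(2+\delta)^2}{4-\xi^2}\le\delta+\xi^2.\tag{8}$$

The mechanism, made precise in Appendix C, is as follows. Power must move to the strong users, and it does so at speed $O(\gamma\delta)$. The weak users all react to the same imbalance $v$ and overshoot it. A line search suppresses the overshoot by taking $\gamma$ as small as $\delta^2$. Stepsizes much larger than $\delta$ create an imbalance that lowers the water level and drains the strong users. The best compromise is $\gamma\approx\delta$.

### B. Quadratic Approximations with a Singular Hessian

Consider minimizing $F=F_1+F_2$. Here $F_1$ is convex with an $L$-Lipschitz gradient, and $F_2$ is closed, proper and convex with a domain of diameter $D<\infty$. For a fixed $\mathbf A\succeq\mathbf 0$, write $\|\mathbf d\|_{\mathbf A}^2=\mathbf d^T\mathbf A\mathbf d$. The method of [13] moves along $\mathbf d=\mathbb B\mathbf x-\mathbf x$, where $\mathbb B\mathbf x$ is any minimizer over $\mathbf y$ of
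$$\nabla F_1(\mathbf x)^T(\mathbf y-\mathbf x)+\tfrac12\|\mathbf y-\mathbf x\|_{\mathbf A}^2+F_2(\mathbf y).$$
Its basic stepsize is
$$\gamma=\min\Bigl\{1,\frac{-\nabla F_1(\mathbf x)^T\mathbf d+F_2(\mathbf x)-F_2(\mathbb B\mathbf x)}{L\|\mathbf d\|^2}\Bigr\}.\tag{9}$$
The gap is then $o(t^{-1/3})$ [13, Th. 1], and the rate $o(t^{-1})$ is conjectured in [13, Remark 1]. In fact the exponent $1/3$ is sharp, and a different stepsize improves it.

**Proposition 5.**

*(i) For every $\kappa>1/3$, there is a two-dimensional instance on which the gap under (9) is not $O(t^{-\kappa})$.*

*(ii) Let $\mathbf x^\star$ minimize $F$. With a constant stepsize $\gamma\in(0,1]$,*
$$\min_{t<T}F(\mathbf x^t)-F(\mathbf x^\star)\le\frac{F(\mathbf x^0)-F(\mathbf x^\star)+\frac12\|\mathbf x^0-\mathbf x^\star\|_{\mathbf A}^2}{\gamma T}+\frac{\gamma LD^2}2 .$$
*For $\gamma=T^{-1/2}$ the bound is of order $T^{-1/2}$.*

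*Proof:* See Appendix E. ∎

## V. Concluding Remarks

We have determined the worst-case complexity of sum power iterative waterfilling with the exact line search, as a function of $K$ and $\epsilon$. The scalability observed in [1] holds on every channel up to a $\log\log K$ term, but at the price of the accuracy exponent 3. A lower threshold on the stepsize reduces the exponent to 2, which is optimal in finite precision.

We have not shown that the powers of $M$ are optimal, and the constant in $\tau$ is conservative. The proof of Theorem 3 (ii)–(iii) does not bound the number of users it needs. The results concern the worst case, so they are consistent with the fast convergence in the experiments of [1].

## Appendix A: Proof of Proposition 1

Let $\mathbf S=\mathbf S(\mathbf Q)$. For $k\ge1$, put $\mathbf W_k=\mathbf S^{-1/2}\mathbf H_k\mathbf Q_k\mathbf H_k^H\mathbf S^{-1/2}$. Define $\hat{\mathbf W}_k$ and $\mathbf W_k^\star$ in the same way from $\mathbb B\mathbf Q$ and $\mathbf Q^\star$, with the same $\mathbf S$. We treat the noise as user 0, with $\mathbf W_0=\hat{\mathbf W}_0=\mathbf W_0^\star=\mathbf S^{-1}$. Here and in Appendix D, sums of these matrices run over $k=0,\dots,K$.

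Put $\boldsymbol\Delta_k=\hat{\mathbf W}_k-\mathbf W_k$, $\boldsymbol\Delta=\sum_k\boldsymbol\Delta_k$ and $\mathbf Y=\sum_k\mathbf W_k^\star$. Then
$$\sum_k\mathbf W_k=\mathbf I,\qquad\log|\mathbf Y|=E,\qquad\phi(\gamma)=\log|\mathbf I+\gamma\boldsymbol\Delta|,\qquad r=\operatorname{tr}\boldsymbol\Delta.$$
Both $\mathbf I+\boldsymbol\Delta$ and $\mathbf I+\boldsymbol\Delta_k$ are positive definite. The optimality of $\mathbb B\mathbf Q$ gives
$$\sum_k\operatorname{tr}\bigl((\mathbf I+\boldsymbol\Delta_k)^{-1}(\hat{\mathbf W}_k-\mathbf W_k')\bigr)\ge0\tag{10}$$
for the matrices $\mathbf W_k'$ of any feasible point.

**(i)** Let $G=\sum_k\log|\mathbf I+\boldsymbol\Delta_k|$. Then $r\ge G$, and $\phi(1/K)\ge G/K$ by concavity. It remains to bound $G$.

For $\mathbf X\succeq\mathbf 0$, the difference $\log|\mathbf A+\mathbf X|-\log|\mathbf A|$ is nonincreasing in $\mathbf A\succ\mathbf 0$. For $\theta\in[0,1)$, compare $\mathbb B\mathbf Q$ with $(1-\theta)\mathbf Q+\theta\mathbf Q^\star$ and use this fact twice:
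$$\begin{aligned}G&\ge\sum_k\log|\mathbf I-\theta\mathbf W_k+\theta\mathbf W_k^\star|\\&\ge\sum_k\log|\mathbf I-\theta\mathbf W_k|+\sum_k\log|\mathbf I+\theta\mathbf W_k^\star|\\&\ge\sum_k\log|\mathbf I-\theta\mathbf W_k|+\log|\mathbf I+\theta\mathbf Y|.\end{aligned}$$
We have $\log(1-\theta w)\ge w\log(1-\theta)$ for $w\in[0,1]$, and $\log(1+\theta e^s)$ is convex in $s$. Hence
$$G\ge M\log\bigl((1-\theta)(1+\theta e^{E/M})\bigr).$$
Choosing $\theta=(1-e^{-E/M})/2$ gives
$$G\ge M\log\cosh^2\frac E{2M}\ge M\log\Bigl(1+\frac{\bar E^2}{4M^2}\Bigr)\ge\frac{\bar E^2}{8M}.$$

**(ii)** The eigenvalues $y_i$ of $\mathbf I+\boldsymbol\Delta$ are positive and sum to $M+r$. Since $1-\gamma+\gamma y_i\ge(1-\gamma)(1+\gamma y_i)$,
$$\phi(\gamma)\ge M\log(1-\gamma)+\log(1+\gamma(M+r)).\tag{11}$$
Replace $r$ by $\rho$. Then use $\log(1-\gamma)\ge-\gamma-\gamma^2$, $\log(1+x)\ge x-x^2/2$ for $x\ge0$, and $M\le(M+\rho)^2/2$.

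**(iii)** *Step 1: Comparison of $\mathbf S$ and $\mathbf S_\star$.* Let $\mathbf Z=\mathbf Y^{-1}$ have eigenvalues $\mu_i$. The optimality of $\mathbf Q^\star$ gives $\operatorname{tr}(\mathbf S_\star^{-1}\mathbf S(\mathbf Q'))\le M$ for every feasible $\mathbf Q'$. In particular, $\operatorname{tr}\mathbf Z\le M$ and $\operatorname{tr}(\mathbf Z(\mathbf I+\boldsymbol\Delta))\le M$. Therefore
$$\tfrac16\ge E=-\sum_i\log\mu_i\ge\sum_i(\mu_i-1-\log\mu_i).$$
This forces $\mu_i\in[1/2,2]$. Thus $(M+r)/2\le M$, that is, $r\le M$. On this interval $\mu-1-\log\mu\ge(\mu-1)^2/4$, so $|\mu_i-1|\le2\sqrt E$ and
$$|\mu_i\mu_j-1|\le6\sqrt E.\tag{12}$$

Let $\mathbf U_k=\mathbf W_k-\mathbf W_k^\star$. Positive semidefinite matrices have nonnegative inner products, so
$$\sum_k\|\mathbf U_k\|^2\le\|\mathbf I\|^2+\|\mathbf Y\|^2\le5M.\tag{13}$$
In the same way,
$$R(\mathbf Q)=\tfrac12\sum_k\|\mathbf Z^{1/2}\mathbf U_k\mathbf Z^{1/2}\|^2\le\tfrac12(\|\mathbf Z\|^2+\|\mathbf I\|^2)\le3M.$$

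*Step 2: Consequences of (10).* Let $\mathbf C_k=\boldsymbol\Delta_k^2(\mathbf I+\boldsymbol\Delta_k)^{-1}\succeq\mathbf 0$ and $q=\sum_k\operatorname{tr}\mathbf C_k$. Note that $(\mathbf I+\boldsymbol\Delta_k)^{-1}=\mathbf I-\boldsymbol\Delta_k+\mathbf C_k$.

At the point $\mathbf Q$, (10) reads $r-q\ge0$. Each eigenvalue $d$ of $\boldsymbol\Delta_k$ thus satisfies $d-1\le d^2/(1+d)\le r$, so $1+d\le r+2$. It follows that
$$\sum_k\|\boldsymbol\Delta_k\|^2\le(r+2)q\le r(r+2).\tag{14}$$

At the point $\mathbf Q^\star$, (10) reads
$$0\le r-q+M-\operatorname{tr}\mathbf Y-\sum_k\operatorname{tr}(\boldsymbol\Delta_k\mathbf U_k)+\sum_k\operatorname{tr}(\mathbf C_k\mathbf U_k).$$
The last sum is at most $q$ because $\mathbf U_k\preceq\mathbf I$. Also, $\operatorname{tr}\mathbf Y-M\ge E$. Hence
$$\sum_k\operatorname{tr}(\boldsymbol\Delta_k\mathbf U_k)\le r-E.\tag{15}$$

*Step 3: Proof of (4).* Expanding $R$ gives
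$$R(\mathbf Q(\gamma))-R(\mathbf Q)=\gamma\sum_k\operatorname{tr}(\mathbf Z\mathbf U_k\mathbf Z\boldsymbol\Delta_k)+\frac{\gamma^2}2\sum_k\|\mathbf Z^{1/2}\boldsymbol\Delta_k\mathbf Z^{1/2}\|^2.$$
By (14), the second term is at most $2\gamma r(r+2)\le4\gamma Mr$.

Write the first sum in an eigenbasis of $\mathbf Z$. By (12)–(14) and the Cauchy–Schwarz inequality, it exceeds the left side of (15) by at most
$$6\sqrt{5ME}\,\bigl(r+\sqrt{2r}\bigr)\le\sqrt{30M}\,r+\sqrt{360MrE}\le184Mr+E/2.$$
Adding these estimates proves (4).

*Step 4: Proof of (5).* For $0<\gamma\le\gamma_{\rm e}$, we have $\phi'(\gamma)\ge0$, and the gap at $\mathbf Q(\gamma)$ is at most $1/6$. Step 1, applied to both points, gives $\mathbf S(\mathbf Q(\gamma))\preceq2\mathbf S_\star\preceq4\mathbf S$. The eigenvalues $u$ of $\gamma\boldsymbol\Delta$ therefore lie in $(-1,3]$. For such $u$,
$$(1+u)\log(1+u)-u=u^2\int_0^1\frac{1-s}{1+su}\,ds\ge\frac{4\log4-3}9\,u^2\ge\frac{u^2}4.$$
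Divide by $1+u$ and sum over the eigenvalues. This gives
$$\phi(\gamma)-\gamma\phi'(\gamma)\ge\tfrac14\bigl(\gamma r-\gamma\phi'(\gamma)\bigr),$$
which implies (5). ∎

## Appendix B: Proof of Theorem 2

Suppose that each iteration reduces the gap by at least $a\bar E^{p+1}$, where $0<a\le1$ and $p\ge1$. The gap is then at most 1 after $\lceil E^0/a\rceil$ iterations. From then on, $E^{-p}$ increases by at least $a$ per iteration. Thus
$$T_\epsilon=O\bigl((E^0+\epsilon^{-p})/a\bigr).\tag{16}$$

**(i)** The first bound follows from $\phi(\gamma_{\rm e})\ge\phi(1/K)$, Proposition 1 (i) and (16) with $p=1$.

For the second, let $\gamma_0=r/(M+r)^2\le1/2$ and apply Proposition 1 (ii) with $\rho=r$. The exact line search gains at least $\phi(\gamma_0/2)\ge\gamma_0r/4$. The successive line search accepts every $\gamma\le(1-\alpha)\gamma_0$, so it gains at least $\alpha\beta(1-\alpha)\gamma_0r$. By Proposition 1 (i),
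$$\gamma_0r=\Bigl(\frac r{M+r}\Bigr)^2\ge\frac{\bar E^4}{81M^4}.$$
Now apply (16) with $p=3$.

**(ii)** By concavity, every admissible stepsize has $\phi(\gamma^t)\ge\phi(\tau)$.

If $E^t\ge1/12$, Proposition 1 (i)–(ii) with $\rho=1/(1152M)$ give
$$\phi(\tau)\ge\tau\rho-4M^2\tau^2\ge\tau/(2304M).$$
If $E^t<1/12$, the choice $\rho=0$ gives $\phi(\tau)\ge-M^2\tau^2\ge-1/12$. Hence the gap is at most $1/6$ after $\lceil2304ME^0/\tau\rceil$ iterations, and it never exceeds $1/6$ again.

From then on,
$$\phi(\gamma^t)\ge\gamma^tr/4-4M^2\tau^2.$$
For $\gamma^t\le\gamma_{\rm e}^t$ this follows from (5). Otherwise $\gamma^t=\tau$, and it follows from Proposition 1 (ii) with $\rho=r\le M$.

Let $V^t=R(\mathbf Q^t)+800ME^t$, so that $0\le V^t\le137M$. When we combine the last inequality with (4), the terms in $r$ cancel:
$$V^{t+1}-V^t\le-\gamma^tE^t/2+3200M^3\tau^2.$$
Since $3200M^3\tau\le\epsilon/4$, the right side is at most $-\tau\epsilon/4$ whenever $E^t>\epsilon$. Therefore
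$$T_\epsilon=O\bigl((M/\tau)(E^0+\epsilon^{-1})\bigr).\tag{17}$$
This is the first claim.

If $\tau\ge1/K$, then (17) also gives the second claim. If $\tau<1/K$, Algorithm 1 has $\phi(\gamma^t)\ge\phi(1/K)$, because its stepsize maximizes $\phi$ on $[\tau,1]$. The argument of part (i) then applies. ∎

## Appendix C: Proof of Theorem 3

We use the channels of Sec. IV-A with $\delta\ge3\epsilon$. By (8), $E^0\le1$. By (7), it suffices to show that $z$ stays at most $1/2$ for long enough.

**(i)** Choose
$$\delta=3\epsilon,\qquad N=\min\{\lfloor K/2\rfloor-1,\lfloor(20\delta)^{-2}\rfloor\},$$
$$\eta=\frac\delta{\sqrt{gN+1}},\qquad\xi=\eta\Bigl(2+\frac\delta{N+1}\Bigr).$$
Then $N\ge3$ and $\delta\sqrt N\le1/20$, and the initial point has $|v|=\eta m$. We show that this identity persists while $z\le1/2$.

Put
$$\zeta=\frac{mN\delta}{gN+1}\le m\delta,\qquad\nu=m-\frac\zeta N.$$
Since $\delta+\eta^2=\delta g(N+1)/(gN+1)$, the brackets in (6) contain $x_{1,2}-\zeta\mp Nv$ and $z+\zeta$. These values satisfy the power constraint. They are also positive, since $x_{1,2}=1-z\pm(v-\xi)$ gives
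$$x_{1,2}-\zeta\mp Nv\ge\tfrac12-2.1\bigl((N+2)\eta+\delta\bigr)\ge\tfrac12-6.3\,\delta\sqrt N>0.$$
They are therefore the waterfilling solution.

A step of size $\gamma$ maps $m$ to $m(1+\gamma N\eta^2)$ and $v$ to $v(1-\gamma N)$. The derivative of the resulting determinant is
$$2m^2N\eta^2\bigl[(1+\gamma N\eta^2)+(1-\gamma N)\bigr].$$
Hence
$$\gamma_{\rm e}=\frac2{N(1-\eta^2)}<1.$$
At this stepsize $1-\gamma N=-(1+\gamma N\eta^2)$. So $v/m$ only changes its sign, and the identity persists.

Each iteration increases $z$ by $\gamma_{\rm e}\zeta\le5\delta/N$, and initially $z\le1/4$. Thus $T_\epsilon>N/(20\delta)$. Finally, $N\ge\min\{K/4,(60\epsilon)^{-2}/2\}$.

**(ii)** *Step 1: The limit $N\to\infty$.* Suppose that states of the instances with parameter $N$ converge to $(z,v)$, where $z<1/2$ and $v\ne0$. Let $\sigma=\operatorname{sgn}v$. We claim that their waterfilling solutions converge to
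$$\hat z=\Bigl[z+\frac{(m-\sigma v)(\delta m-\sigma v)}{gm}\Bigr]^+,\qquad\hat v=\xi-\sigma(1-\hat z).\tag{18}$$

By symmetry, take $v>0$. From $\hat x_2\le2$ we get $\nu\le s_2+2/N$. For large $N$, this gives $\hat x_1=0$ and $\hat z\le z+3\delta+2/N<1$. Hence $\hat x_2>0$, and so $\nu\ge s_2-2/N$. Thus $\nu\to m-v$, and (6) yields (18).

*Step 2: Choice of $(\xi,\delta)$.* We show that, for almost all $(\xi,\delta)$, no trajectory of the limit iteration from $(0,\xi)$ with stepsizes in $\Gamma$ reaches $v=0$.

Fix a finite sequence of stepsizes in $\Gamma$. For each step, fix also a sign $\sigma$ and one of the two branches of $[\cdot]^+$. The resulting $z$ and $v$ are rational functions of $(\xi,\delta)$. At $\delta=0$, every denominator $gm$ equals 2. There $z$ and $v$ are polynomials in $\xi$, and the two branches are $\hat z=z-\sigma v+v^2/2$ and $\hat z=0$.

By induction, one of the following holds at $\delta=0$:

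(a) $z$ and $v-\xi$ are constant;

(b) $\deg z=\deg v\ge2$.

Indeed, (a) holds initially, and a zero stepsize changes nothing. A positive step on the first branch gives both polynomials twice the previous degree of $v$. A step on the second branch maps $z$ to $(1-\gamma)z$ and $v-\xi$ to $(1-\gamma)(v-\xi)-\gamma\sigma$. It preserves either case if $\gamma<1$, and it produces (a) if $\gamma=1$.

In both cases $v$ is not identically zero, so its zero set in the $(\xi,\delta)$-plane has measure zero. There are countably many choices of stepsizes, signs and branches. We fix $\delta\in(3\epsilon,4\epsilon)$ and $\xi\in(0,\delta)$ outside all these zero sets.

*Step 3: Passage to the limit.* Let $T=\lfloor10^{-4}\delta^{-2}\rfloor$. Suppose that, for every $N$, some stepsizes in $\Gamma$ give $z>1/2$ within $T$ iterations.

Pass to a subsequence along which these stepsizes and states converge. The limit stepsizes lie in $\Gamma$, because $\Gamma$ is closed. The limit trajectory starts at $(0,\xi)$ and first satisfies $z\ge1/2$ at some time $t_1\le T$. By induction, using Steps 1 and 2, it has $v\ne0$ and follows (18) at all times $t<t_1$.

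*Step 4: A potential function.* At these times the factor $(m-|v|)/(gm)$ lies in $[0.4,1]$. Hence
$$\hat z-z\le\max\{-z,\ 3\delta-0.4|v|\}\le3\delta\le0.1.\tag{19}$$
Also, $\hat v-v=-\sigma b$, where
$$b=|v|+1-\hat z-\sigma\xi\in[0.3,2.2].\tag{20}$$

Let $\Psi=z-v^2/22$. If $z<1/4$, the next value of $\Psi$ is at most $0.35$. If $z\ge1/4$, then (19) and $|v|\le1.1$ give $\hat z-z\le3\delta-|v|/5$. In that case, for any stepsize $\gamma$, the increase of $\Psi$ is at most
$$\gamma\Bigl(3\delta-\frac{|v|}5\Bigr)+\frac{2\gamma b|v|-\gamma^2b^2}{22}\le3\delta\gamma-\frac{0.09\gamma^2}{22}\le550\delta^2.$$
At time $t_1$ we obtain
$$z\le0.35+550\delta^2T+1.21/22\le0.46,$$
a contradiction. So, for some $N$, every sequence from $\Gamma$ has $T_\epsilon\ge T+1>10^{-4}(4\epsilon)^{-2}$.

**(iii)** Take $\Gamma=\{0,1,\beta,\beta^2,\dots\}$ and $T=\lfloor10^{-4}\alpha\delta^{-3}\rfloor$. Repeat Steps 2 and 3 for the trajectories of the successive line search. The limit trajectory satisfies (19), (20) and, by continuity, $\phi(\gamma)\ge\alpha\gamma r\ge0$ at each step.

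Along each segment we have $s_i\le3.2$, and $\sum_i(\hat s_i-s_i)^2\ge2b^2$. Thus $-\phi''\ge2b^2/3.2^2\ge1/60$, and $\gamma r\ge\phi(\gamma)+\gamma^2/120$. Each step therefore gains at least $\alpha\gamma^2/120$.

By (8), the total gain is at most $2\delta$, so $\sum_{t<t_1}(\gamma^t)^2\le240\delta/\alpha$. At time $t_1$, (19) and the Cauchy–Schwarz inequality give
$$z\le3\delta\sum_{t<t_1}\gamma^t\le3\delta\sqrt{240\delta T/\alpha}<\tfrac12 .$$
This contradiction shows that $T_\epsilon>10^{-4}\alpha(4\epsilon)^{-3}$ for some $N$. ∎

## Appendix D: Proof of Theorem 4

**(i)** In the notation of Appendix A, let
$$\Lambda=\sum_k\operatorname{tr}\bigl((\mathbf I+\boldsymbol\Delta_k)^{-1}\hat{\mathbf W}_k\bigr).$$
Its $k$-th term equals $M-\operatorname{tr}((\mathbf I+\boldsymbol\Delta_k)^{-1}(\mathbf I-\mathbf W_k))$, which is at most $M$. Since
$$(\mathbf I+\boldsymbol\Delta_k)^{-1}\succeq(\mathbf I+\hat{\mathbf W}_k)^{-1}\succeq\mathbf I-\hat{\mathbf W}_k,$$
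this term is also at most $\operatorname{tr}\hat{\mathbf W}_k+\operatorname{tr}\mathbf W_k$. Hence $\Lambda\le\min\{(K+1)M,\ 2M+r\}$.

Next, $2\mathbf I+\boldsymbol\Delta\succeq\mathbf I+\hat{\mathbf W}_k\succeq\mathbf I+\boldsymbol\Delta_k$. Together with (10) at $\mathbf Q^\star$, this gives
$$\operatorname{tr}\bigl((\mathbf I+\boldsymbol\Delta/2)^{-1}\mathbf Y\bigr)\le2\Lambda.$$
The next gap $E_+$ is at most the gap at $\mathbf Q(1/2)$, which is $\log|(\mathbf I+\boldsymbol\Delta/2)^{-1}\mathbf Y|$. By the arithmetic–geometric mean inequality,
$$E_+\le M\log(2\Lambda/M)\le M\log\min\{2K+2,\ 4+r\}.$$
In particular, $E^1\le M\log(2K+2)$.

By (11),
$$E-E_+\ge\phi(1/2)\ge\log(4+r)-(M+1)\log2\ge E_+/M-2M.$$
Rearranging gives
$$E_+-2M^2\le\frac M{M+1}(E-2M^2).$$
Hence $E^t-2M^2\le e^{-(t-1)/(M+1)}M\log(2K+2)$, which is at most $M$ for the stated $t$.

**(ii)** Let $P=1$ and $\mathbf H_k=(\sqrt K/k,0,\dots,0)^T$. Put $y=1/K+\sum_{k=1}^KQ_k/k^2$, so that $f=\log(Ky)$. The optimal $y$ exceeds 1.

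Waterfilling gives $\hat Q_k=[Q_k+\nu-yk^2]^+$, with total power 1. Since $0\le Q_k\le yk^2$, we have $\nu>0$ and
$$\nu-yk^2\le\hat Q_k\le\nu.$$

Suppose that $y\le n^{-3}$ for an integer $n\le K$. Summing the lower bound over $k\le n$ gives $\nu\le yn^2+1/n\le2/n$. The upper bound then gives $\hat y\le1/K+2\nu\le5/n$. So the next value of $y$ is at most $5/n$, for any stepsize.

Let $T=\lfloor\log_4\log_5K\rfloor-1$ and $n(t)=5^{4^{T-t}}$. Then $K\ge n(0)^4$, so initially $y\le3/K\le n(0)^{-3}$. For $t<T$ we have $5/n(t)\le n(t+1)^{-3}$. By induction, $y\le n(t)^{-3}\le1/125$ at every time $t\le T$. The gap then exceeds $\log125>4$. ∎

## Appendix E: Proof of Proposition 5

**(i)** Let $p\ge3$, and let $F_2$ be the indicator function of $[0,1]\times[-1,1]$. Let $F_1(u,v)=u^p/p+v^2/2$, with the first term continued along its tangents outside $[0,1]$. Take $L=p-1$ and $\mathbf A=\operatorname{diag}(1,0)$.

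An admissible direction is
$$\mathbf d=\bigl(-u^{p-1},\,-\sigma(1+|v|)\bigr),$$
where $\sigma=1$ if $v\ge0$ and $\sigma=-1$ otherwise. Put $w=u^{2p-2}$. The numerator in (9) is $w+|v|(1+|v|)$, and $(1+|v|)^2\le\|\mathbf d\|^2\le2(1+|v|)^2$. Hence
$$\frac{|v|}{2L}\le\gamma(1+|v|)\le w+|v|.$$
With $\theta=1-1/(2L)\ge1/2$, the next iterate therefore has $|v_+|\le\max\{\theta|v|,w\}$.

Suppose that $|v|\le2w$. Then $\gamma\le3w$, so
$$u\ge u_+\ge u(1-3u^{3p-4}),\qquad|v_+|\le2\theta w.$$
For sufficiently small $u$, we have $w_+\ge\theta w$, and so $|v_+|\le2w_+$.

Start from such a $u>0$ with $v=w$. The estimates then hold at every iteration, and $u^{-(3p-4)}$ increases by at most a constant per iteration. The gap is at least $u^p/p$, and hence at least a positive multiple of $(t+1)^{-p/(3p-4)}$. It remains to choose $p$ with $p/(3p-4)<\kappa$.

**(ii)** Following [13, Lemma 1], we use
$$V(\mathbf x)=F(\mathbf x)-F(\mathbf x^\star)+\tfrac12\|\mathbf x-\mathbf x^\star\|_{\mathbf A}^2.$$
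The descent lemma, the convexity of $F_2$ and $\gamma\le1$ give
$$\begin{aligned}V(\mathbf x+\gamma\mathbf d)-V(\mathbf x)\le{}&\gamma\bigl[\nabla F_1(\mathbf x)^T\mathbf d+F_2(\mathbb B\mathbf x)-F_2(\mathbf x)+\mathbf d^T\mathbf A(\mathbb B\mathbf x-\mathbf x^\star)\bigr]\\&+\gamma^2LD^2/2.\end{aligned}$$
By the optimality of $\mathbb B\mathbf x$, the bracket is at most
$$\nabla F_1(\mathbf x)^T(\mathbf x^\star-\mathbf x)+F_2(\mathbf x^\star)-F_2(\mathbf x)\le F(\mathbf x^\star)-F(\mathbf x).$$
Summing over $t<T$ proves the claim. ∎

## References

[1] Y. Yang and M. Pesavento, "A unified successive pseudo-convex approximation framework," arXiv:1506.04972, 2015.

[2] S. Vishwanath, N. Jindal, and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, 2003.

[3] N. Jindal, W. Rhee, S. Vishwanath, S. A. Jafar, and A. Goldsmith, "Sum power iterative water-filling for multi-antenna Gaussian broadcast channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

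[4] P. He and L. Zhao, "Correction of convergence proof for iterative water-filling in Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[5] J. Liu and Y. T. Hou, "Maximum weighted sum rate of multi-antenna broadcast channels," arXiv:cs/0703111, 2007.

[6] R. Böhnke, V. Kühn, and K.-D. Kammeyer, "Fast sum rate maximization for the downlink of MIMO-OFDM systems," in *Proc. Canadian Workshop Inf. Theory*, 2005.

[7] P. He and L. Zhao, "Optimal power allocation for maximum throughput of general MU-MIMO multiple access channels with mixed constraints," *IEEE Trans. Commun.*, vol. 64, no. 3, 2016.

[8] W. Yu, W. Rhee, S. Boyd, and J. M. Cioffi, "Iterative water-filling for Gaussian vector multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 50, no. 1, 2004.

[9] M. Hong, X. Wang, M. Razaviyayn, and Z.-Q. Luo, "Iteration complexity analysis of block coordinate descent methods," *Math. Program.*, vol. 163, 2017.

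[10] L. G. Khachiyan, "Rounding of polytopes in the real number model of computation," *Math. Oper. Res.*, vol. 21, no. 2, 1996.

[11] R. Zhao and R. M. Freund, "Analysis of the Frank-Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier," arXiv:2010.08999, 2020.

[12] Y. Malitsky and P. Ochs, "Model function based conditional gradient method with Armijo-like line search," arXiv:1901.08087, 2019.

[13] K. Bredies, E. Chenchene, and A. Hosseini, "A hybrid proximal generalized conditional gradient method and application to total variation parameter learning," arXiv:2211.00997, 2022.

[14] A. S. Antipin, "Minimization of convex functions on convex sets by means of differential equations," *Differential Equations*, vol. 30, no. 9, 1994.
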